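# How Far Can Clusters and Covariates Tighten Bounds on Subgroup Treatment Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaji and Cao (2023) use the two marginal outcome distributions to bound the mean effect and the share of winners in a subgroup defined by the control outcome. We ask how much clusters or covariates can add. Under cluster randomization their bounds need not be sharp, even without covariates, and we derive the sharp ones. Let $r\le1$ be an index of the variance that clusters or covariates explain in transformations of the outcomes, relative to the subgroup's size. The largest possible rise in the lower bound on the share of winners, over all outcome distributions, is $\sqrt r\log(1/r)/(2\pi)$ up to an error of at most $2\sqrt r$. The lower bound on the mean effect rises by $O(r)$ if the treated outcome has a density bounded below on an interval support. With $n$ fully observed clusters per arm and bounded outcomes, the sharp bound on the mean effect is estimable at rate $n^{-1/2}$. For the overall share of winners, the minimax rate over within-cluster densities bounded by 2 is $1/\log n$.

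## 1 Introduction

Suppose that a program leaves the distribution of wealth unchanged. It may have affected nobody, or it may have lifted many households out of poverty and pushed as many in. The two marginal distributions cannot tell these cases apart. An experiment usually records more, however. It records who lives in the same village, and it records baseline characteristics. This paper measures how much that information can be worth.

Let $Y_0$ and $Y_1$ be the control and treated outcomes, and let $S$ be an interval. Kaji and Cao (2023), hereafter KC, study the *subgroup treatment effect (STE)* and the *subgroup proportion of winners (SPW)*,

$$\mathbb E[Y_1-Y_0\mid Y_0\in S]\qquad\text{and}\qquad\Pr(Y_1>Y_0\mid Y_0\in S).$$

Their bounds are sharp given the marginals. Their microfinance application, taken from Tarozzi et al. (2015), randomizes whole communities. Such a design reveals more than the marginals, although no community is seen in both states. We give the sharp bounds for it, and for a continuous treated outcome we characterize when KC's lower bound on the STE remains sharp.

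Our main result determines the largest possible improvement. Let $p=\Pr(Y_0\in S)$, and let $\rho_j$ bound the share of variance that the clusters or covariates explain in any transformation of $Y_j$. Put $r=(\rho_0+\rho_1)/p$ for clusters and $r=(\sqrt{\rho_0}+\sqrt{\rho_1})^2/p$ for covariates. For $0<r\le1$ and either design,

$$\frac{\sqrt r}{2\pi}\log\frac1r\;\le\;\text{largest rise in the lower bound on the SPW}\;\le\;\frac{\sqrt r}{2\pi}\log\frac1r+2\sqrt r .$$

The upper limit holds for all marginals and all interval subgroups. The lower limit comes from an explicit population in which KC's bound is zero.

The STE behaves differently. If the treated density is bounded below on an interval support, its lower bound rises by at most a constant times $r$. Weak information can thus matter much more for counting winners than for averaging their gains. In the cluster design the sharp bound on winners is also much harder to estimate.

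That conditioning tightens the bounds of Makarov (1981) is well known (Fan and Park, 2010; Firpo and Ridder, 2019), and KC note that their results can be applied conditionally. Ji et al. (2023) and Semenova et al. (2026) estimate covariate-assisted bounds. We know of no earlier result giving the largest gain as a function of predictive strength. The closest antecedent of our cluster bounds is Auerbach and Cai (2022), who exploit the structure of outcome matrices to bound distributional effects. Chen and Li (2026) study win-type estimands in cluster trials. Those compare different individuals, whereas ours compare an individual with herself.

Our tools come from two other literatures. Optimal transport between laws of random distributions appears in Nguyen (2016) and in Catalano and Lavenant (2024), who show that its empirical version can converge more slowly than any power of $n$. The logarithm in our main result is that of the Rademacher–Menshov inequality (Rademacher, 1922; Menshov, 1923). We use the square-root factorization of the summation matrix (Bennett, 1977; Fichtenberger et al., 2023), and our example adapts Menshov's use of the Hilbert kernel. The constant $1/\pi$ is familiar from triangular truncation (Angelos et al., 1992). Our contribution is to reduce the identification problem to this inequality and to attain its constant with valid outcome distributions.

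Section 2 gives two examples. Section 3 states the identification results, Section 4 treats estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 Motivating Examples

**Example 1 (Microfinance by village).** Households are either poor or not. Half of the control villages are entirely poor, and the rest have no poor household. Every treated village is half poor. The marginals coincide, so KC's bounds allow the share of the poor who escape poverty to be anything from zero to one. Yet a village that would be entirely poor without the program is half poor with it. The share is exactly one half. □

**Example 2 (A weak predictor).** A trial records many baseline variables, which together predict the outcome poorly. The analyst wonders whether it is worth estimating conditional distributions to tighten the bounds. Theorems 2 and 3 cap the return to this effort in terms of explained variance. □

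## 3 Main Results

### 3.1 Setting

Each individual belongs to a group $X$, which the treatment does not change. Let $G_j$ be the conditional cdf of $Y_j$ given $X$. It is a random cdf, with law $\Lambda_j$ and mean $F_j$. Write $Q_H$ for the quantile function of a cdf $H$, and $Q_j$ for that of $F_j$. Whenever the STE appears, we assume $\mathbb E|Y_j|<\infty$. We consider two designs.

- *Covariate design.* $X$ is an observed covariate and individuals are randomized. The joint law of $(G_0,G_1)$ is identified.
- *Cluster design.* $X$ is a cluster, and $Y_j$ is the outcome when the whole cluster has status $j$. Clusters are randomized and fully observed, and there are no covariates. The laws $\Lambda_0$ and $\Lambda_1$ are identified, but their coupling is not. Clusters are either continua or of a common finite size.

Fix an interval $S$ with $p=\Pr(Y_0\in S)>0$. For continuous $F_0$, these subgroups are KC's rank subgroups. For a cdf $G$, let $G(S)$ be the mass of $S$ and $G^S(y)$ the mass of $S\cap(-\infty,y]$. Define

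$$t(G,H)=\frac1p\left[\int_0^{G(S)}Q_H(u)\,du-\int_S y\,dG(y)\right],\qquad w(G,H)=\frac1p\sup_y\,[G^S(y)-H(y)].$$

KC's lower bounds on the STE and SPW are $t(F_0,F_1)$ and $w(F_0,F_1)$. In the covariate design the sharp lower bounds are $\mathbb E\,t(G_0,G_1)$ and $\mathbb E\,w(G_0,G_1)$.

In either design, the *gain* is the sharp lower bound minus KC's. Changing the signs of both outcomes turns our results into results on the upper bound for the STE and the lower bound for the proportion of losers.

### 3.2 Strength of the Grouping

Let $\rho_0,\rho_1\in[0,1]$ satisfy

$$\operatorname{Var}\big(\mathbb E[f(Y_j)\mid X]\big)\le\rho_j\operatorname{Var}f(Y_j)\quad\text{for all square-integrable }f. \tag{1}$$

The smallest such $\rho_j$ is the largest $R^2$ of any transformation of $Y_j$. For continuum clusters, it is the largest intracluster correlation. Transformations are needed because groups with equal means can differ in shape. Define

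$$\sigma^2=\begin{cases}\rho_0+\rho_1&\text{in the cluster design},\\(\sqrt{\rho_0}+\sqrt{\rho_1})^2&\text{in the covariate design},\end{cases}\qquad r=\frac{\sigma^2}{p}.$$

### 3.3 Sharp Bounds under Cluster Randomization

#### 3.3.1 Statement

Let $P=G_0(S)$ be the subgroup's share of a cluster.

**Theorem 1 (Cluster bounds).** *Consider the cluster design.*

*(i) The sharp lower bounds on the STE and SPW are*

$$T=\inf_\gamma\mathbb E_\gamma\,t(G_0,G_1),\qquad W=\inf_\gamma\mathbb E_\gamma\,w(G_0,G_1),$$

*where $\gamma$ ranges over the couplings of $\Lambda_0$ and $\Lambda_1$.*

*(ii) Each is at least KC's bound and at most the value of the parameter when $Y_0$ and $Y_1$ are independent. For every pair of marginals, some population of continuum clusters attains both upper limits.*

*(iii) If $F_1$ is continuous and $p<1$, then $T=t(F_0,F_1)$ if and only if $P$ and $G_1(Q_1(p))$ have the same distribution.*

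KC's worst case gives the subgroup the lowest treated outcomes in the whole population. Those outcomes may lie in clusters that contain too few members of the subgroup. By (iii), their bound remains sharp only if the bottom $p$ of the treated outcomes is spread across clusters exactly as the subgroup is.

If each cluster is represented by a random sample of $m$ members, the samples can be treated as clusters. The resulting bounds are valid, although we do not claim that they are sharp.

#### 3.3.2 Normal Distribution Example

Let $G_j=N(Z_j\sin\theta_j,\cos^2\theta_j)$, where $Z_j\sim N(0,1)$ and $0\le\theta_j<\pi/2$. Both marginals are standard normal, and the intracluster correlation in arm $j$ is $\sin^2\theta_j$. For $S=(-\infty,0]$, both of KC's lower bounds are zero.

The only term of $t(G_0,G_1)$ whose mean depends on the coupling is $2PZ_1\sin\theta_1$. Since $P$ is nonincreasing in $Z_0$, the minimum occurs at $Z_1=Z_0$. That coupling also minimizes $\mathbb E[G_0(0)-G_1(0)]_+$, by convexity. Hence

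$$T=\sqrt{2/\pi}\,\{1-\cos(\theta_0-\theta_1)\},\qquad W\ge|\theta_0-\theta_1|/\pi .$$

Suppose that the intracluster correlations are 0.15 and 0.05. Then at least 5.4% of the lower half are winners, and $T$ is about 0.012 standard deviations. The first gain is linear in $|\theta_0-\theta_1|$ or larger, while the second is quadratic. The next two theorems give the general form of this contrast.

### 3.4 Subgroup Treatment Effects

**Theorem 2 (Largest gain for the STE).** *Assume (1) and $p<1$, and consider either design.*

*(i) If $0\le Y_1\le1$, the gain is at most $\frac12\sqrt{r(1-p)}$. Some population with binary $Y_1$ attains this value if $\rho_0,\rho_1\le\min\{\frac p{1-p},\frac{1-p}p\}$ and, in the cluster design, $\rho_1=0$.*

*(ii) If $Y_1$ is supported on an interval on which it has a density of at least $1/\ell$, the gain is at most $\frac32\ell r$. For $\rho_1=0$ and any $\rho_0$, some such population has gain $\frac12p(1-p)\ell r$.*

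For fixed $p$, the linear order in (ii) is therefore exact. Part (i) shows that the density condition cannot be dropped.

### 3.5 Subgroup Proportions of Winners

#### 3.5.1 Statement

**Theorem 3 (Largest gain for the SPW).** *Let $0<r\le1$.*

*(i) In either design, for all marginals and every interval subgroup, (1) implies that the gain is at most*

$$\frac{\sqrt r}{2\pi}\log\frac1r+2\sqrt r .$$

*(ii) Let $F_0=F_1$ be any continuous cdf, and let the subgroup be its bottom $p$, so that KC's lower bound is zero. In the covariate design let $\rho_0,\rho_1$ be any values with index $r$. In the cluster design let $\rho_0=pr$ and $\rho_1=0$. Then some population with continuum groups satisfies (1) and has a sharp lower bound of at least*

$$\frac{\sqrt r}{2\pi}\log\frac1r .$$

The constant $1/(2\pi)$ is thus optimal in both designs. The subgroup enters only through $r=\sigma^2/p$, so the same grouping can be worth more for a smaller subgroup.

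#### 3.5.2 The Extremal Example

Take uniform marginals, $S=[0,p]$, and $X$ uniform on $[0,1]$. For $0<c\le1$, let

$$L(x)=\sum_{k\ge1}\frac{(1-c)^k\cos2\pi kx}{\pi k},\qquad D_X(y)=\begin{cases}p\,[L(y/p-X)-L(-X)],&0\le y\le p,\\0,&p<y\le1.\end{cases} \tag{2}$$

The population in Theorem 3(ii) has $c=\sqrt r$ and

$$G_0(y)=y+\sqrt{\rho_0/p}\;D_X(y),\qquad G_1(y)=y-\sqrt{\rho_1/p}\;D_X(y). \tag{3}$$

Each group has its own threshold $pX$. Under control it has extra members below the threshold and too few above, and the imbalance decays like the reciprocal of the distance. Every distance scale adds about equally to the gap between the cdfs at the threshold. Different scales are nearly orthogonal, so they do not accumulate in (1). The number of scales produces the logarithm.

The gain in the cluster design does not require the arms to differ in their intracluster correlations. Give the control clusters cdfs $y+cD_X(y)$ and the treated clusters cdfs $y-cD_X(y)$. Two members of a cluster then have the same joint distribution in both arms, and (1) holds with $\rho_0=\rho_1=pc^2$. Nevertheless,

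$$W\ge\frac c\pi\log\frac1{2c}. \tag{4}$$

## 4 Estimating the Cluster Bounds

Suppose that we observe $n$ independent draws from each of $\Lambda_0$ and $\Lambda_1$. Replacing these laws by their empirical versions turns Theorem 1(i) into an $n\times n$ assignment problem. We call its value the plug-in estimator.

**Theorem 4 (Estimation rates).** *Let outcomes lie in $[0,1]$ and let $n\ge2$.*

*(i) The plug-in estimator of $pT$ has mean absolute error at most $C/\sqrt n$, for a universal constant $C$.*

*(ii) Let $S=\mathbb R$, and consider the populations in which every $G_j$ has a density bounded by 2. The minimax mean absolute error for $W$ is of exact order $1/\log n$, and the plug-in estimator attains this order. Every estimator has worst-case error at least $1/(32\log_2n+48)$, even if both marginals are known to be uniform.*

The STE depends on a control cluster essentially through one number, $P$. The SPW depends on the whole shape of both cdfs.

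Part (ii) concerns the sharp bound, and valid improvements can be much easier to estimate. For any set $J$ and bounded function $R$ on $J$, the triangle inequality gives

$$pW\ge\mathbb E\sup_J\,(G_0^S-R)-\mathbb E\sup_J\,(G_1-R). \tag{5}$$

The right side is a difference in means of bounded cluster statistics. With $J=[0,p]$ and $R(y)=y$, it certifies both Theorem 3(ii) and (4).

## 5 Conclusion

Cluster randomization can identify more about individual effects than the marginals do. For small $r$, the most that clusters or covariates can add to KC's lower bound on the SPW is asymptotically $\sqrt r\log(1/r)/(2\pi)$. For the STE it is of order $r$, when the subgroup is fixed and the treated density is bounded below on an interval support.

These are worst-case statements over populations, and the gain in a given experiment may be zero. In the cluster design our constant is optimal for a given sum $\rho_0+\rho_1$. We have not determined it for each split of that sum between the arms, and we have not reanalyzed the microfinance data.

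## Appendix A: Proofs

### A.1 Proof of Theorem 1

**(i)** The members of a cluster with $Y_0\in S$ have mass $P$, so their total treated outcome is at least $\int_0^PQ_{G_1}$. Also, for every $y$,

$$\Pr(Y_0\in S,\ Y_0\le y<Y_1\mid X)\ge G_0^S(y)-G_1(y).$$

Averaging over clusters shows that both bounds are valid.

For sharpness, fix $\gamma$ and apply KC's constructions inside each cluster. Let $\alpha$ be the $G_0$-mass below $S$, and let $U$ be an independent uniform variable. Set

$$Y_0=Q_{G_0}(U),\qquad Y_1=Q_{G_1}\big((U-\alpha-d)\bmod1\big).$$

Up to a null set, the subgroup is $\{\alpha<U<\alpha+P\}$. The choice $d=0$ attains $t(G_0,G_1)$.

Now choose $d=p\,w(G_0,G_1)\in[0,P]$. If $\alpha+d<U<\alpha+P$, then

$$U-\alpha-d\le G_0^S(Y_0)-d\le G_1(Y_0),$$

so $Y_1\le Y_0$. The winners in the subgroup therefore have mass at most $d$, which attains $w(G_0,G_1)$.

In clusters of size $m$, the numbers $\alpha$, $P$ and $d$ are multiples of $1/m$, so the construction is a matching of members. The same argument with $\gamma$ known gives the covariate bounds.

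**(ii)** Every compatible population has marginals $F_0,F_1$ and so obeys KC's bounds. Coupling the clusters independently, and matching their members at random, gives a compatible population with independent outcomes. If every $G_0$ is a point mass and $G_1\equiv F_1$, then independence is the only compatible joint law.

**(iii)** Put $q=Q_1(p)$ and

$$\Psi(x,H)=\int_{-\infty}^q[H(y)-x]_+\,dy+\int_q^\infty[x-H(y)]_+\,dy .$$

By Fubini's theorem,

$$\int_0^xQ_H(u)\,du=xq-\int_{-\infty}^qH(y)\,dy+\Psi(x,H).$$

The first two terms on the right are linear in $(x,H)$, and $\Psi(p,F_1)=0$. Hence, for every coupling and without assuming continuity,

$$p\,\{\mathbb E\,t(G_0,G_1)-t(F_0,F_1)\}=\mathbb E\,\Psi(P,G_1). \tag{6}$$

The function $\Psi$ is nonnegative, and it is lower semicontinuous under weak convergence by Fatou's lemma. The right side of (6) therefore attains its infimum over couplings of $P$ and $G_1$ (Villani, 2009, Theorem 4.1). Every such coupling extends to one of $G_0$ and $G_1$.

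Now $\Psi(x,H)=0$ exactly when $H(q-)\le x\le H(q)$. Continuity of $F_1$ gives $G_1(q-)=G_1(q)$ almost surely. So the infimum is zero exactly when some coupling has $P=G_1(q)$ almost surely. ∎

### A.2 Reduction to Ranks

For the upper bounds in Theorems 2 and 3, we may take $G_0$ and $G_1$ independent in the cluster design. This is because $T$ and $W$ are infima over couplings.

Let $U_j$ be the rank of $Y_j$ under $F_j$, with ties broken by independent uniform variables. Then $U_j$ is uniform, and

$$\mathbb E[f(U_j)\mid X]=\int\bar f\,dG_j,\qquad\bar f(y)=\mathbb E[f(U_j)\mid Y_j=y].$$

Since $\operatorname{Var}\bar f(Y_j)\le\operatorname{Var}f(U_j)$, condition (1) also holds for $U_j$. Consequently, if $\operatorname{Var}f_j(U_j)\le v$ for $j=0,1$, then

$$\operatorname{Var}\big(\mathbb E[f_0(U_0)\mid X]-\mathbb E[f_1(U_1)\mid X]\big)\le\sigma^2v. \tag{7}$$

This uses independence in the cluster design and Minkowski's inequality in the covariate design.

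Let $a$ be the $F_0$-mass below $S$, and define

$$A(u)=\Pr(a<U_0\le a+u\mid X)\ \ (0\le u\le p),\qquad B(v)=\Pr(U_1\le v\mid X).$$

Then $\mathbb EA(u)=u$, $\mathbb EB(v)=v$ and $P=A(p)$. Almost surely, for all $y$,

$$G_0^S(y)=A(F_0^S(y)),\qquad G_1(y)=B(F_1(y)). \tag{8}$$

Indeed, these identities hold almost surely at each rational $y$, and both sides are right-continuous.

### A.3 Proof of Theorem 2

Let $Z=P-B(p)$. It has mean zero, and (7) gives $\mathbb EZ^2\le\sigma^2p(1-p)$.

**(i)** By (8), the integrand in $\Psi(P,G_1)$ is at most $[-Z]_+$ for $y<q$ and at most $[Z]_+$ for $y\ge q$. It vanishes outside $[0,1]$. Thus

$$\mathbb E\Psi(P,G_1)\le\tfrac12\mathbb E|Z|\le\tfrac12\sigma\sqrt{p(1-p)},$$

and (6) gives the upper bound.

For the examples in both parts, let $G_0$ be the mixture of $F_0(\cdot\mid S)$ and $F_0(\cdot\mid S^c)$ with weights $P$ and $1-P$. It satisfies (1) whenever $\operatorname{Var}P\le\rho_0p(1-p)$.

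Here let $Y_1\in\{0,1\}$, let $\varepsilon$ be a fair random sign, and set

$$P=p+\varepsilon\sqrt{\rho_0p(1-p)},\qquad G_1(0)=p-\varepsilon\sqrt{\rho_1p(1-p)}.$$

The restriction on $\rho_0,\rho_1$ keeps these numbers in $[0,1]$. Then $\Psi=[P-G_1(0)]_+$, and equality holds. In the cluster design with $\rho_1=0$, the cdf $G_1$ is nonrandom, so there is only one coupling.

**(ii)** Substituting $v=F_1(y)$ and using the monotonicity of $B$,

$$\Psi(P,G_1)\le\ell\left[\int_0^p[B(v)-P]_+\,dv+\int_p^1[P-B(v)]_+\,dv\right]=\ell\sup_{0\le v\le1}\int_p^v(P-B(x))\,dx .$$

Put $\tilde B(x)=B(x)-x$ and, for $\delta\in[-p,1-p]\setminus\{0\}$,

$$M(\delta)=\frac1\delta\int_0^\delta[\tilde B(p+x)-\tilde B(p)]\,dx,\qquad M^*=\sup_\delta|M(\delta)|.$$

With $v=p+\delta$, the integral under the supremum equals $\delta(Z-M(\delta))-\delta^2/2$. This is at most $(|Z|+M^*)^2/2$.

Almost surely $B$ is continuous at $p$, so $M(0\pm)=0$. For almost every $\delta>0$,

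$$M'(\delta)=\delta^{-2}\int_{(p,\,p+\delta]}(x-p)\,d\tilde B(x).$$

The right side has mean zero, and its variance is at most $\rho_1/(3\delta)$ by (1). Minkowski's inequality gives

$$\Big\|\sup_{\delta>0}|M(\delta)|\Big\|_2\le\int_0^{1-p}\sqrt{\frac{\rho_1}{3\delta}}\,d\delta=2\sqrt{\frac{\rho_1(1-p)}3}.$$

The same bound holds for $\delta<0$ with $p$ in place of $1-p$. Hence $\mathbb E(M^*)^2\le4\sigma^2/3$. Since $\|Z\|_2\le\sigma/2$,

$$\mathbb E\Psi(P,G_1)\le\frac{\ell\sigma^2}2\left(\frac12+\frac2{\sqrt3}\right)^2\le\frac32\ell\sigma^2 .$$

Dividing by $p$ gives the upper bound.

For the example, let $G_1\equiv F_1$ be uniform on $[0,\ell]$. Let $P$ equal $1$, $0$ and $p$ with probabilities $\rho_0p$, $\rho_0(1-p)$ and $1-\rho_0$. Then $\Psi=\ell(P-p)^2/2$ and $\operatorname{Var}P=\rho_0p(1-p)$. By (6), the gain is $\ell\rho_0(1-p)/2=p(1-p)\ell r/2$. ∎

### A.4 Proof of Theorem 3

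We use the following form of the Rademacher–Menshov inequality. The factorization in its proof is the known one cited in Section 1.

**Lemma 1.** *Suppose that $\mathbb E(\sum_{i=1}^Nx_iZ_i)^2\le s^2\sum_ix_i^2$ for all $x\in\mathbb R^N$. Then*

$$\mathbb E\max_{k\le N}\Big|\sum_{i\le k}Z_i\Big|\le s\sqrt N\left(1+\frac{\log(2N-1)}\pi\right).$$

*Proof.* Let $\beta_k=4^{-k}\binom{2k}k$, the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{i=0}^k\beta_i\beta_{k-i}=1$ for every $k$. With $V_j=\sum_{i\le j}\beta_{j-i}Z_i$, it follows that

$$\sum_{i\le k}Z_i=\sum_{j\le k}\beta_{k-j}V_j .$$

Put $K=\sum_{k=0}^{N-1}\beta_k^2$. By the Cauchy–Schwarz inequality, the squared maximum is at most $K\sum_jV_j^2$. By hypothesis, $\mathbb EV_j^2\le s^2K$. So the expected maximum is at most $s\sqrt NK$.

Finally, Wallis's inequality gives $\beta_k^2\le1/(\pi k)$ for $k\ge1$, and $\sum_{k=1}^{N-1}1/k\le\int_{1/2}^{N-1/2}dx/x=\log(2N-1)$. ∎

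**Proof of (i).** Let $\Delta=p\,w(F_0,F_1)\in[0,p]$. By definition, $F_1(y)\ge[F_0^S(y)-\Delta]_+$ for all $y$. Using (8) and the monotonicity of $A$ and $B$,

$$p\,w(G_0,G_1)\le\sup_{0\le v\le p-\Delta}\{A(\Delta+v)-B(v)\}.$$

The expression in braces has mean $\Delta$ at every $v$. This step removes all dependence on the shapes of the marginals.

Fix $N\ge1$ and put $h=(p-\Delta)/N$. For $1\le i\le N$, define

$$a_i=A(\Delta+ih)-A(\Delta+(i-1)h)-h,\qquad b_i=B(ih)-B((i-1)h)-h.$$

Set $b_0=0$ and $Z_i=a_i-b_{i-1}$. For $(k-1)h\le v\le kh$,

$$A(\Delta+v)-B(v)\le A(\Delta+kh)-B((k-1)h)=A(\Delta)+h+\sum_{i\le k}Z_i .$$

Each $Z_i$ has mean zero. Applying (7) to step functions on intervals of length $h$ gives $\mathbb E(\sum x_iZ_i)^2\le\sigma^2h\sum x_i^2$. Since $\mathbb EA(\Delta)=\Delta$ and $Nh\le p$, Lemma 1 yields

$$\mathbb E\,w(G_0,G_1)-w(F_0,F_1)\le\frac1N+\sqrt r\left(1+\frac{\log(2N-1)}\pi\right).$$

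Choose $N=\lceil\pi/\sqrt r\,\rceil$. Then $1/N\le\sqrt r/\pi$, and $2N-1\le(2\pi+1)/\sqrt r$ because $r\le1$. The right side is therefore at most

$$\sqrt r\left(\frac{\log(1/r)}{2\pi}+1+\frac{1+\log(2\pi+1)}\pi\right).$$

The last two terms in the parentheses sum to less than 1.96. ∎

**Proof of (ii).** It suffices to treat uniform marginals. The quantile function of a continuous cdf is strictly increasing, so applying it to both outcomes preserves winners and preserves (1). We verify the population (3), writing $\kappa=1-c$.

*The functions $G_j$ are cdfs with the right means.* With $\theta=2\pi x$,

$$L'(x)=-2\sum_{k\ge1}\kappa^k\sin k\theta=\frac{-2\kappa\sin\theta}{1+\kappa^2-2\kappa\cos\theta}.$$

By the Cauchy–Schwarz inequality, $2\kappa\cos\theta+(1-\kappa^2)|\sin\theta|\le1+\kappa^2$. Hence

$$|L'|\le\frac{2\kappa}{1-\kappa^2}\le\frac1c .$$

Periodicity gives $D_X(0)=D_X(p)=0$. Since $\sqrt{\rho_j/p}\le c$, both functions in (3) are cdfs. Since $L$ has mean zero over a period, $\mathbb ED_X(y)=0$, and both marginals are uniform.

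*Condition (1) holds.* The Fourier coefficients of $L'$ have modulus at most 1. For square-integrable $f$, Parseval's identity gives

$$\mathbb E\Big(\int f\,dD_X\Big)^2=p^2\,\mathbb E\Big(\int_0^1f(px)L'(x-X)\,dx\Big)^2\le p^2\int_0^1f(px)^2\,dx\le p\int_0^1f(y)^2\,dy .$$

Apply this to centered $f$ and multiply by $\rho_j/p$.

*The bound is large.* In both cases of the theorem, $\sqrt{\rho_0/p}+\sqrt{\rho_1/p}=c$. Evaluating the supremum in $w$ at $y=pX$,

$$\mathbb E\,w(G_0,G_1)\ge c\,\mathbb E[L(0)-L(-X)]=cL(0)=\frac c\pi\log\frac1c=\frac{\sqrt r}{2\pi}\log\frac1r .$$

In the cluster design $G_1$ is nonrandom, so this is the only coupling. ∎

**Proof of (4).** The two arms have the same mean cdf and opposite fluctuations. Their second moments, and hence the laws of pairs of members, therefore agree. Condition (1) follows as above.

We have $L(x)=-\pi^{-1}\log|1-\kappa e^{2\pi ix}|\ge-(\log2)/\pi$. Use (5) with $J=[0,p]$ and $R(y)=y$. The first expectation is at least $pcL(0)$, and the second is at most $pc(\log2)/\pi$. ∎

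### A.5 Proof of Theorem 4

**(i)** The argument follows the lower complexity adaptation principle of Hundrieser et al. (2024). The term $\mathbb E\int_Sy\,dG_0$ is estimated by a mean of bounded variables.

The other term is a transport problem between the law $\mu$ of $P$ and $\Lambda_1$. Its cost $\int_0^xQ_H$ is continuous in $(x,H)$ and 1-Lipschitz in $x$. By Kantorovich duality (Villani, 2009, Theorem 5.10), its value is

$$\sup_\phi\left\{\int\phi\,d\mu+\int\phi^*\,d\Lambda_1\right\},\qquad\phi^*(H)=\min_{0\le x\le1}\left\{\int_0^xQ_H-\phi(x)\right\}.$$

Here $\phi$ ranges over the 1-Lipschitz functions on $[0,1]$ with $\phi(0)=0$. The same formula holds for the empirical laws. The estimation error is thus at most the sum of the two empirical-process suprema over $\{\phi\}$ and $\{\phi^*\}$.

Both classes are bounded by 1. The first has sup-norm metric entropy $O(1/\epsilon)$. So does the second, because $\|\phi_1^*-\phi_2^*\|_\infty\le\|\phi_1-\phi_2\|_\infty$. Dudley's entropy integral is finite, and it bounds each expected supremum by a universal multiple of $n^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.14).

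**(ii), upper bound.** Classify the admissible cdfs by the vector $(\lfloor kG(i/k)\rfloor)_{i=1}^k$. Its increments lie in $\{0,1,2\}$, so there are at most $3^k$ classes. Each has sup-norm diameter at most $3/k$.

The expected total variation distance between the empirical and true class frequencies is at most $\frac12\sqrt{3^k/n}$. Since $w$ is 1-Lipschitz in each argument in the sup norm, the plug-in error has mean at most $6/k+\sqrt{3^k/n}$. Taking $k=\lceil\frac12\log_3n\rceil$ gives $O(1/\log n)$.

**(ii), lower bound.** Let $k=\lceil2\log_2n\rceil+2$, and divide $[0,1]$ into $2k$ equal intervals. Let $\tau_i$ be the tent function on the $i$th interval with slopes $\pm1$ and height $1/(4k)$. For $z\in\{-1,1\}^k$, put

$$H_z(y)=y+\sum_{i=1}^kz_i\{\tau_i(y)-\tau_{k+i}(y)\}.$$

These are cdfs with densities at most 2, and $w(H_z,H_{z'})=1/(2k)$ whenever $z\ne z'$. For laws supported on this family, $W$ is therefore their total variation distance divided by $2k$.

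Let $\Lambda_0$ be uniform on the family, and consider two hypotheses.

- Under the first, $\Lambda_1=\Lambda_0$, so $W=0$.
- Under the second, half of the $2^{k-1}$ pairs $\{z,-z\}$ are chosen at random, and $\Lambda_1$ is uniform on their members. Then $W=1/(4k)$.

All marginals are uniform. Given that no two treated clusters fall in the same pair, the data have the same distribution under both hypotheses. Under either, such a repetition has probability at most $n^2/2^{k-1}\le1/2$. The two laws of the data are thus within total variation distance $1/2$.

For any estimator, the sum of its mean absolute errors under the two hypotheses is then at least $\frac1{4k}\cdot\frac12$. Its worst-case error is at least $1/(16k)\ge1/(32\log_2n+48)$. ∎
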